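# Efficiency and the order of moves in two-strategy games with random payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a game with $n$ players, two strategies each, and i.i.d. payoffs with distribution $F$, and let the players move one at a time. We ask which profiles can be made the outcome of a pure subgame perfect equilibrium by choosing the order of the moves. Two conditions are clearly necessary: every player gets at least her pure maxmin payoff, and at least one player is best responding. We prove that, for every $F$, with probability tending to one as $n\to\infty$, they are also sufficient for all $2^n$ profiles at once, and some order implements the exact social optimum. If $F$ has no atoms, only about $2n$ profiles are left out. When $F$ has all exponential moments, we also find the limiting average social utility under the worst order and under an order fixed in advance. Without atoms, a fixed order is asymptotically as efficient as a pure Nash equilibrium. With atoms, its best and worst equilibria asymptotically match the best and worst profiles of the game.

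## 1. Introduction

A payoff table does not say when the players move. If they move simultaneously, the usual prediction is a Nash equilibrium, and a pure Nash equilibrium (PNE) need not exist. If they move one at a time and observe the earlier moves, backward induction always gives a subgame perfect equilibrium (SPE) in pure strategies. Its outcome depends on the order, so whoever sets the order has some control over the result. Drawing the payoffs at random lets us measure this control in a typical game.

For simultaneous play, the efficiency of pure equilibria in random games was determined by Quattropani and Scarsini (2020). Their games have $n$ players, two strategies each, and i.i.d. payoffs with all exponential moments. They evaluate a profile by its average social utility (ASU), the mean payoff of the players. With standard Gaussian payoffs, for example, the optimal ASU tends to $\sqrt{2\log 2}\approx1.18$, while every PNE has ASU close to $1/\sqrt\pi\approx0.56$.

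We ask how much of this loss can be recovered just by telling the players in which order to move, and how much more can be lost through a bad order. More generally, which profiles of a random game are equilibrium outcomes for some order?

### 1.1. Our contribution

Call a profile *implementable* if it is the outcome of a pure SPE for some order. At such a profile nobody gets less than her pure maxmin payoff, and at least one player, the last mover, is best responding.

Our main result is that in a large random two-strategy game there is no other obstruction. For every payoff distribution $F$, with probability tending to one, *every* profile that meets these two conditions is implementable. If $F$ has no atoms, the number of profiles that are not implementable is $2n$ up to Gaussian fluctuations of order $\sqrt n$. In that case each order has a unique SPE, so the choice of the order alone determines the outcome.

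It follows that, with probability tending to one, the best order attains the social optimum exactly. If $F$ has all exponential moments, the worst order is asymptotically as bad as the worst profile of the game.

Under the same moment assumption, we then study an order that is fixed before the payoffs are drawn. Without atoms, the ASU of its outcome has the same limit as that of a PNE. With atoms, however small, the ASU of its best and worst SPE have the same limits as those of the best and worst profiles. We end by making these results explicit for Bernoulli payoffs.

### 1.2. Related literature

In the model considered here, the number of PNE is asymptotically Poisson when $F$ has no atoms; see Rinott and Scarsini (2000). Amiet et al. (2021) showed that it grows exponentially when $F$ has atoms. The closest work to ours is Quattropani and Scarsini (2020), who found the limiting ASU of the optimum and of the best and worst PNE in both regimes. We use their model, and we follow their use of Cramér's theorem to count the profiles with a given ASU. Heinrich et al. (2021) studied how the playing sequence affects best-response dynamics in random games. Their players are myopic and move repeatedly, whereas ours look ahead and move once.

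Backward induction with random payoffs was studied by Arieli and Babichenko (2016), for two players on a deep binary tree, and by Flesch et al. (2023), for zero-sum games on random trees. In those papers the assignment of players to nodes is fixed or random. It is not chosen after seeing the payoffs.

Paes Leme et al. (2012) introduced the sequential price of anarchy, which compares the worst SPE with the optimum. Correa et al. (2015) showed that sequential play can be much worse than simultaneous play in routing games, and Groenland and Schäfer (2018) examined the role of ties in congestion games. The idea of measuring efficiency under the best order appears in Giessler et al. (2016) as the sequential price of stability. For scheduling on two machines, they showed that the optimum can be reached if the order may adapt to the history of play. These are worst-case results for structured classes of games. We know of no earlier result on the choice of the order in backward induction for games with random payoffs.

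Our main theorem is similar in spirit to the theorem of McKelvey (1976) on agenda control in voting, and to the result of Vassilevska Williams (2010) that, in suitable random tournaments, any player can be made to win a knockout competition. The proof does not use these results.

### 1.3. Organization of the paper

Section 2 contains the definitions and the statements. Section 3 shows that a large family of orders rarely concentrates on one outcome, and Section 4 uses this to build an order with several prescribed subgame outcomes. Section 5 proves the characterization, and Section 6 draws its consequences for efficiency. Sections 7 and 8 treat a fixed order, without and with ties. Section 9 deals with Bernoulli payoffs.

## 2. Model and main results

An event holds *with high probability* (w.h.p.) if its probability tends to $1$ as $n\to\infty$. We write $e^{-\omega(n)}$ for a quantity that is $o(e^{-Cn})$ for every $C$.

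The game $\Gamma_n$ has player set $[n]$ and profile set $\Sigma_n=\{0,1\}^n$. The payoffs $u_i(s)$, for $i\in[n]$ and $s\in\Sigma_n$, are i.i.d. with distribution $F$. We realize them as $u_i(s)=F^{-1}(U_i(s))$, where the $U_i(s)$ are i.i.d. uniform on $(0,1)$ and $F^{-1}(v)=\inf\{x:F(x)\ge v\}$. For independent $X,X'\sim F$, let $\alpha=\mathsf P(X=X')$. Put
$$
\mathsf{ASU}(s)=\frac1n\sum_{i\in[n]}u_i(s),\qquad \mathsf{SO}(\Gamma_n)=\max_{s\in\Sigma_n}\mathsf{ASU}(s).
$$
The profile $s^i$ is obtained from $s$ by switching the strategy of $i$, and $s^{ij}=(s^i)^j$. For $R\subseteq[n]$, the *$R$-face* of a profile $z$ is
$$
\Phi_R(z)=\{w\in\Sigma_n: w_j=z_j\text{ for all }j\notin R\}.
$$

A *list* is a sequence of distinct players, which we also regard as a set. Concatenation is written $\rho\tau$ or $\rho j$. An *order of $R$* is a list of all the players in $R$. **Lists are written in the order of backward induction: the first entry moves last.**

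An order $\pi$ of $[n]$ turns $\Gamma_n$ into a game of perfect information in which each player moves once. Throughout, SPE means subgame perfect equilibrium in pure strategies. Let $O_\rho(z)\subseteq\Phi_\rho(z)$ be the set of SPE outcomes when the players outside $\rho$ have played as in $z$ and those of $\rho$ are still to move. Then $O_\varnothing(z)=\{z\}$, and the usual backward recursion reads
$$
O_{\rho j}(z)=\Big\{w\in O_\rho(z):u_j(w)\ge\min_{O_\rho(z^j)}u_j\Big\}\cup\Big\{w\in O_\rho(z^j):u_j(w)\ge\min_{O_\rho(z)}u_j\Big\}.\tag{2.1}
$$
Let $\mathsf{SPE}(\Gamma_n,\pi)$ be the set of SPE outcomes of the whole game. The set of *implementable* profiles is
$$
\mathsf{Imp}(\Gamma_n)=\bigcup_\pi\mathsf{SPE}(\Gamma_n,\pi).
$$

A profile $s$ is *admissible* if

- **(A1)** for every $i$ there is a profile $z$ with $z_i\ne s_i$ and $u_i(z)\le u_i(s)$;
- **(A2)** for some $i$ we have $u_i(s^i)\le u_i(s)$.

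Condition (A1) is equivalent to $u_i(s)\ge\max_{a\in\{0,1\}}\min_{z:z_i=a}u_i(z)$ for all $i$. Let $\mathsf{Adm}(\Gamma_n)$ be the set of admissible profiles. In every game $\mathsf{Imp}\subseteq\mathsf{Adm}$: no player gains by leaving the equilibrium path, which gives (A1), and for the last mover this gives (A2).

**Theorem 1 (Implementable profiles).** *For every distribution $F$,*
$$
\lim_{n\to\infty}\mathsf P\big(\mathsf{Imp}(\Gamma_n)=\mathsf{Adm}(\Gamma_n)\big)=1.
$$

**Corollary 1.** *If $\alpha=0$, then*
$$
\frac{|\Sigma_n\setminus\mathsf{Imp}(\Gamma_n)|-2n}{\sqrt{2n}}
$$
*converges in distribution to a standard normal variable.*

Conditions (A1) and (A2) remain necessary if the next mover may depend on the history of play. So w.h.p. adaptive orders implement nothing more than ordinary ones. In a particular game the two sets can be far apart. If $u_i(s)=\sum_{j\ne i}s_j-s_i$, then every profile with at least two ones and at least one zero is admissible, but only $(0,\dots,0)$ is implementable.

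The reason to expect Theorem 1 is that an order implements a typical profile with probability $e^{-O(n)}$, and there are $n!$ orders. However, all orders use the same payoffs, and the failure probability for one profile must be $o(2^{-n})$. The proof must therefore cover very atypical profiles, such as those where only one profile $z$ can deter a given player.

We turn to efficiency. Whenever the limit of an ASU is stated, we assume that
$$
\phi(t):=\mathsf E[e^{tX}]<\infty\qquad\text{for all }t\in\mathbb R.\tag{2.2}
$$
Let $I(x)=\sup_t[xt-\log\phi(t)]$, and define
$$
x_{\mathsf{pes}}=\inf\{x:I(x)\le\log2\},\qquad x_{\mathsf{opt}}=\sup\{x:I(x)\le\log 2\}.
$$
By Proposition 1 of Quattropani and Scarsini (2020), applied to the payoffs and to their negatives,
$$
\mathsf{SO}(\Gamma_n)\xrightarrow{\mathsf P}x_{\mathsf{opt}},\qquad\min_{s\in\Sigma_n}\mathsf{ASU}(s)\xrightarrow{\mathsf P}x_{\mathsf{pes}}.
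$$

**Theorem 2 (Best and worst order).**

(i) *For every $F$, w.h.p. $\ \max_{s\in\mathsf{Imp}(\Gamma_n)}\mathsf{ASU}(s)=\mathsf{SO}(\Gamma_n)$.*

(ii) *If $F$ satisfies (2.2), then $\ \min_{s\in\mathsf{Imp}(\Gamma_n)}\mathsf{ASU}(s)\xrightarrow{\mathsf P}x_{\mathsf{pes}}$.*

For positive payoffs, part (i) says that the sequential price of stability is exactly $1$ w.h.p.

In the next two statements, $\pi=\pi(n)$ is a deterministic order of $[n]$.

**Proposition 1 (Fixed order, no ties).** *Let $\alpha=0$. Almost surely $\mathsf{SPE}(\Gamma_n,\pi)$ consists of a single profile $s_\pi$, and the payoffs $u_1(s_\pi),\dots,u_n(s_\pi)$ are i.i.d. with distribution function $F^2$. In particular, under (2.2),*
$$
\mathsf{ASU}(s_\pi)\xrightarrow{\mathsf P}x_{\mathsf{typ}}:=\mathsf E[\max(X,X')].
$$

This is the limit that Quattropani and Scarsini found for PNE without ties. So most orders bring no gain over simultaneous play, and those of Theorem 2 are exceptional. Ties change the picture.

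**Theorem 3 (Fixed order, with ties).** *Let $\alpha>0$ and let $F$ satisfy (2.2). Then*
$$
\Big(\max_{s\in\mathsf{SPE}(\Gamma_n,\pi)}\mathsf{ASU}(s),\ \min_{s\in\mathsf{SPE}(\Gamma_n,\pi)}\mathsf{ASU}(s)\Big)\xrightarrow{\mathsf P}(x_{\mathsf{opt}},x_{\mathsf{pes}}).
$$

Ties give a subgame several equilibria. These serve as threats against earlier movers, which creates more equilibria, until the incentive constraints of the early movers hardly bind.

We use three standard tools.

- *Chernoff's bound* (see Alon and Spencer, 2016). If $S$ is a sum of independent variables with values in $[0,b]$, then
$$
\mathsf P(S\le \mathsf E[S]/2)\le\exp(-\mathsf E[S]/(8b)).\tag{2.3}
$$
- *Cramér's theorem* (Dembo and Zeitouni, 1998, Section 2.2). Under (2.2), the mean $\bar X_n$ of $n$ independent copies of $X$ satisfies $\liminf\frac1n\log\mathsf P(|\bar X_n-x|<\delta)\ge-I(x)$ for all $x$ and all $\delta>0$. Also $\mathsf P(\bar X_n\ge x)\le e^{-nI(x)}$ for $x\ge\mathsf E[X]$, and symmetrically for the lower tail.
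- *Harris's inequality* (Harris, 1960). An increasing event and a decreasing event of finitely many independent real variables are nonpositively correlated.

## 3. High moment computation

In Sections 3–5 we put
$$
k=\lceil\sqrt n\,\rceil,\qquad r=\lfloor n/4\rfloor,
$$
and we work with payoffs $V_i(z)\in(0,1]$ such that no player has ties. Then $O_\rho(z)$ is a single profile $B_\rho(z)$, and $B_{\rho j}(z)$ is whichever of $B_\rho(z)$ and $B_\rho(z^j)$ player $j$ prefers. We say that $\rho$ *supports* $z$ if $B_\rho(z)=z$. Two facts follow from the definition.

- **(F1)** The profile $B_\rho(z)$ depends only on the face $\Phi_\rho(z)$ and on the payoffs of the players of $\rho$ on that face. If these payoffs are i.i.d. uniform, then by symmetry $B_\rho(z)$ is uniform on the face.
- **(F2)** The list $\rho j$ supports $z$ if and only if $\rho$ supports $z$ and $V_j(B_\rho(z^j))<V_j(z)$. In particular, if $B_{\rho\tau}(z)=w$, then $\rho$ supports $w$.

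We call $B_\rho(z^j)$ the *threat* to $j$. It does not depend on the payoffs of $j$.

It is essential in the next lemma that $\varepsilon$ does not depend on $C$. We make no attempt to optimize its value.

**Lemma 1.** *There is an absolute constant $\varepsilon>0$ such that the following holds for every $C>0$ and all $n\ge n_0(C)$. Let $R\subseteq[n]$ have size $r$, and let $\mathcal G$ be a deterministic family of at least $e^{-Cn}r!$ orders of $R$. Let $w$ be a profile such that the payoffs of the players of $R$ on $\Phi_R(w)$ are i.i.d. uniform. Then the fraction $Y$ of the orders in $\mathcal G$ that support $w$ satisfies*
$$
\mathsf P(Y>e^{-2\varepsilon n})\le32^{-n}.
$$

*Proof.* Let $K=2^{104}$ and $\varepsilon=(\log 2)/(2K)$. By Markov's inequality it suffices to prove that $\mathsf E[Y^K]\le64^{-n}$. This moment is the probability that $K$ orders $\rho^1,\dots,\rho^K$, drawn independently and uniformly from $\mathcal G$, all support $w$.

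Let $P_t(i)$ be the set of players listed before $i$ in $\rho^t$, and put
$$
G=\{j\in R:\ |P_t(j)\setminus P_{t'}(j)|\ge k\text{ for all }t\ne t'\}.
$$
Call the tuple of orders *generic* if $|G|\ge r/2$.

*Step 1: almost all tuples are generic.* Suppose first that the orders are drawn uniformly from all the orders of $R$. Fix $t\neq t'$ and condition on $\rho^t$. If $j$ is the $l$-th entry of $\rho^t$, then $|P_t(j)\setminus P_{t'}(j)|$ is uniform on $\{0,\dots,l-1\}$. These $r$ variables are independent, since they form the inversion table of a uniform permutation.

If the tuple is not generic, then for some pair $(t,t')$ at least $b=\lceil r/(2K^2)\rceil$ of these variables are smaller than $k$. This has probability at most
$$
K^2\,2^r\,k^b/b!=e^{-\omega(n)}.
$$
Drawing from $\mathcal G$ multiplies the bound by at most $e^{CKn}$, so it remains $e^{-\omega(n)}$.

*Step 2: most threats avoid the other orders.* Fix a generic tuple. For $t\in[K]$ and $i\in G$, let
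$$
D_{t,i}=\Phi_{P_t(i)}(w^i),
$$
and let $T_{t,i}\in D_{t,i}$ be the threat to $i$ at $w$ under $\rho^t$. None of these faces contains $w$. For fixed $t$ they are disjoint, so by (F1) the threats $(T_{t,i})_{i\in G}$ are independent and uniform on their faces.

Let $S$ be the set of profiles that belong to $D_{t,i}$ for at least two pairs $(t,i)\in[K]\times G$. Suppose that $D_{t,i}$ meets $D_{t',j}$, where $t'\ne t$ and $j\in G$. A common point differs from $w$ in coordinate $j$. Hence $j\in P_t(i)\cup\{i\}$, and so $P_t(j)\subseteq P_t(i)$.

The coordinates in $P_t(j)\setminus P_{t'}(j)$ are therefore free on $D_{t,i}$, while they agree with $w$ on $D_{t',j}$. There are at least $k$ of them, so $|D_{t,i}\cap D_{t',j}|\le2^{-k}|D_{t,i}|$. Summing over $(t',j)$ gives
$$
\mathsf P(T_{t,i}\in S)\le Kr2^{-k}.
$$
The probability that, for some $t$, at least $r/(4K)$ of the threats $T_{t,i}$ lie in $S$ is thus at most
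$$
K2^r(Kr2^{-k})^{r/(4K)}=e^{-\omega(n)}.
$$
Outside this event, there is a set $G'\subseteq G$ of $\lceil r/4\rceil$ players all of whose $K$ threats lie outside $S$.

*Step 3: conditional independence.* For $(t,i)\in[K]\times G$, let
$$
E_{t,i}=\{T_{t,i}\notin S,\ V_i(T_{t,i})<V_i(w)\}.
$$
Condition on all the payoffs on $S\cup\{w\}$. Then $E_{t,i}$ is determined by the payoffs on $D_{t,i}\setminus S$. These sets are pairwise disjoint, so the events are conditionally independent. Since $T_{t,i}$ does not depend on the payoffs of $i$, the conditional probability of $E_{t,i}$ is at most $V_i(w)$. Hence, for every fixed $G'\subseteq G$,
$$
\mathsf P\Big(\bigcap_{t\in[K],\,i\in G'}E_{t,i}\Big)\le\mathsf E\Big[\prod_{i\in G'}V_i(w)^K\Big]=(K+1)^{-|G'|}.
$$

If all $K$ orders support $w$, then by (F2) this intersection occurs for the set $G'$ of Step 2. A union bound over $G'$ gives
$$
\mathsf E[Y^K]\le2^r(K+1)^{-r/4}+e^{-\omega(n)}\le2^{-25r}+e^{-\omega(n)}\le64^{-n}
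$$
for large $n$. ∎

## 4. Supporting several profiles at once

To deter a player whose payoff is very low, we will have to prescribe what happens after her deviation. We therefore look for one list that supports several profiles.

From now on, $\varepsilon$ is the constant of Lemma 1. For $Q\subseteq[n]$, call a profile $z$ *$Q$-regular* if
$$
\min_{i\in Q}V_i(z)\ge e^{-\varepsilon n}\qquad\text{and}\qquad\prod_{i\in Q}V_i(z)\ge e^{-3n}.
$$
Let $\mathcal Z$ be a nonempty set of profiles, called *targets*, that lie in distinct $Q$-faces. A list of players of $Q$ is *good* if it supports every target. An *extension* of $\rho$ is a list $\rho j$ with $j\in Q\setminus\rho$. A good list is *open* if it has at least $k$ good extensions.

**Lemma 2.** *Fix $m\in\mathbb N$, and let $n\ge n_1(m)$ and $|Q|\ge n-m$. Suppose that the payoffs of the players of $Q$ at the targets are deterministic, that every target is $Q$-regular, and that all other payoffs of these players are i.i.d. uniform. Then*
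$$
\mathsf P(\text{some list of length at most }1\text{ is open, but no order of }Q\text{ is good})\le4^{-n}.
$$

*Proof.* Put $M=2^m$, so that $|\mathcal Z|\le M$, and put $a=2^{-M}e^{-12M}$.

*Step 1: one open list yields many good lists.* By regularity, at most $n/4$ players $i\in Q$ have $\prod_{z\in\mathcal Z}V_i(z)<e^{-12M}$. Fix a list $\rho$ in $Q$ of length at most $r$, and a set $J\subseteq Q\setminus\rho$ of size $k$. Let
$$
J'=\Big\{i\in Q\setminus(\rho\cup J):\prod_{z\in\mathcal Z}V_i(z)\ge e^{-12M}\Big\}.
$$
Then $|J'|\ge n/3$ for large $n$. For $(j,i)\in J\times J'$, let $A_{ji}$ be the event that, for every target $z$,
$$
V_j(B_\rho(z^{ij}))>V_j(B_\rho(z^i))\qquad\text{and}\qquad V_i(B_\rho(z^{ij}))<V_i(z).
$$
The first inequality says that $B_{\rho j}(z^i)=B_\rho(z^{ij})$. By (F2), if $\rho j$ is good and $A_{ji}$ occurs, then $\rho ji$ is good.

Condition on the payoffs of the players of $\rho$. The profiles $B_\rho(z^i)$ and $B_\rho(z^{ij})$ are then fixed. They lie in distinct $\rho$-faces, none of which contains a target. So the events $A_{ji}$ involve disjoint sets of uniform variables, and each has probability at least $a$. By (2.3), at least $akn/6$ of them occur, except with probability $e^{-akn/24}$.

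There are $e^{O(n\log n)}$ pairs $(\rho,J)$, and $kn\ge n^{3/2}$. So, with probability $1-e^{-\omega(n)}$, this conclusion holds for all pairs. Assume that it does.

Call a good list *rich* if it has at least $an/6$ good extensions. We have shown that, among any $k$ good extensions of a list of length at most $r$, one is rich. Hence an open list of length at most $1$ has a rich extension. Likewise, a rich list of length at most $r$ has at least $an/6-k\ge an/7$ rich extensions.

An open list of length at most $1$ therefore yields at least $(an/7)^{r-2}$ good lists of length $r$. Let $\mathcal G_R$ be the family of good orders of $R$. By the pigeonhole principle, some $R\subseteq Q$ of size $r$ satisfies
$$
|\mathcal G_R|\ge2^{-n}(an/7)^{r-2}\ge e^{-Cn}r!,\tag{4.1}
$$
where $C$ depends only on $m$.

*Step 2: some of these lists can be completed.* Fix any $R\subseteq Q$ of size $r$, without conditioning on Step 1. Write $Q\setminus R=\{i_1<\dots<i_d\}$ and $\tau_l=(i_1,\dots,i_l)$.

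Starting from $\mathcal G_R$, we perform one test for each pair $(l,z)\in[d]\times\mathcal Z$, in a fixed sequence. The test $(l,z)$ keeps those orders $\rho$ of the current family for which
$$
V_{i_l}\big(B_{\rho\tau_{l-1}}(z^{i_l})\big)<V_{i_l}(z).
$$
If $\rho$ survives all the tests, then $\rho\tau_d$ is a good order of $Q$, by (F2). Say that the test *fails* if the current family has at least $e^{-(C+4M)n}r!$ members and the fraction kept is less than $V_{i_l}(z)/2$.

The test $(l,z)$ reads random payoffs only on the face $\Phi_{R\cup\tau_{l-1}}(z^{i_l})$. These faces are pairwise disjoint. They are also disjoint from the faces $\Phi_R(z')$, $z'\in\mathcal Z$, which contain the targets and determine $\mathcal G_R$. So, given the current family $\mathcal G$, the payoffs read by the test are i.i.d. uniform.

Suppose that $|\mathcal G|\ge e^{-(C+4M)n}r!$. For $w$ in the face of the test, let $\mu(w)$ be the fraction of the orders $\rho\in\mathcal G$ with $B_{\rho\tau_{l-1}}(z^{i_l})=w$. Each such $\rho$ supports $w$, by (F2). Lemma 1 and a union bound over $w$ give
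$$
\max_w\mu(w)\le e^{-2\varepsilon n},
$$
except with probability $16^{-n}$.

The measure $\mu$ is independent of the payoffs of $i_l$ on this face. The fraction kept is
$$
\sum_w\mu(w)\,\mathbf 1\{V_{i_l}(w)<V_{i_l}(z)\},
$$
whose mean given $\mu$ is $V_{i_l}(z)\ge e^{-\varepsilon n}$. By (2.3), the test fails with probability at most $16^{-n}+\exp(-e^{\varepsilon n}/8)$.

There are at most $2^n$ sets $R$ and at most $Mn$ tests for each. So, for large $n$, the probability that any test fails is at most $2Mn\,8^{-n}$. Suppose that none fails and that $R$ satisfies (4.1). By regularity,
$$
\prod_{z\in\mathcal Z}\prod_{i\in Q}\frac{V_i(z)}2\ge e^{-4Mn}.
$$
By induction over the tests, the family never has fewer than $e^{-(C+4M)n}r!$ members, so some order survives. The total exceptional probability is at most $e^{-\omega(n)}+2Mn\,8^{-n}\le4^{-n}$. ∎

## 5. The set of implementable profiles

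*Proof of Theorem 1.* Fix $s\in\Sigma_n$. By symmetry and a union bound, it suffices to prove that
$$
\mathsf P(s\in\mathsf{Adm}\setminus\mathsf{Imp})=o(2^{-n}).\tag{5.1}
$$

We first break ties in favor of $s$. Define
$$
V_i(s)=v_i:=F(u_i(s)),\qquad V_i(z)=U_i(z)\quad\text{for }z\ne s.
$$
Almost surely no player has ties in $V$. We have $u_i=F^{-1}\circ V_i$ with $F^{-1}$ nondecreasing, so an SPE for $V$ is an SPE for $u$. Moreover, $u_i(z)\le u_i(s)$ if and only if $V_i(z)\le v_i$, so $s$ is admissible for $u$ if and only if it is admissible for $V$. It is thus enough to prove (5.1) for $V$.

The $v_i$ are i.i.d. and independent of the other payoffs. Since $v_i\ge U_i(s)$, we have $\mathsf P(v_i\le x)\le x$. Hence $\mathsf E[V_i(z)^{-2/3}]\le3$ for every $z$, including $z=s$. For fixed $Q$ and $z$, Markov's inequality gives
$$
\mathsf P\Big(\prod_{i\in Q}V_i(z)<e^{-3n}\Big)\le(3e^{-2})^n,\qquad\mathsf P(z\text{ is not }Q\text{-regular})\le ne^{-\varepsilon n}+(3e^{-2})^n.\tag{5.2}
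$$
Since $3e^{-2}<1/2$, we may disregard the event $\prod_{i\in[n]}v_i<e^{-3n}$.

Let
$$
J_0=\{i:V_i(s^i)<v_i\},\qquad H=\{i:v_i<e^{-\varepsilon n}\},\qquad\theta=2^{-n}e^{n^{3/4}}.
$$
The players belong to $J_0$ independently, each with probability at least $1/2$. If $s$ is admissible, then $J_0\ne\varnothing$, so one of the following three cases occurs. We show that each contributes $o(2^{-n})$ to (5.1). Below, $c$ denotes a positive absolute constant.

*Case 1: $1\le|J_0|<2k$.* There are $e^{o(n)}$ sets of fewer than $2k$ players. Hence
$$
\mathsf P(|J_0|<2k)\le2^{-n}e^{o(n)},\qquad\mathsf P(|J_0|<2k,\ H\ne\varnothing)\le e^{o(n)}\,ne^{-\varepsilon n}\,2^{-(n-2k)}=o(2^{-n}).
$$
So we may assume that $s$ is $[n]$-regular. Take $Q=[n]$ and $\mathcal Z=\{s\}$.

Condition on all the variables $v_i$ and $V_i(s^i)$, and let $j=\min J_0$. The list $(j)$ is good. For $i\ne j$, the list $(j,i)$ is good whenever
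$$
V_j(s^{ij})>V_j(s^i)\qquad\text{and}\qquad V_i(s^{ij})<v_i.
$$
These events are conditionally independent, with probabilities $v_i/2$. By the inequality of arithmetic and geometric means, $\sum_iv_i\ge ne^{-3}$. By (2.3), the list $(j)$ is open except with conditional probability $e^{-cn}$.

Now apply Lemma 2, conditionally on $(v_i)$ alone. This case contributes at most
$$
o(2^{-n})+2^{-n}e^{o(n)-cn}+4^{-n}=o(2^{-n}).
$$

*Case 2: $v_h<\theta$ for some $h$.* Fix $h$ and condition on all her payoffs. The event $v_h<\theta$ has probability at most $\theta$. Let $z$ minimize $V_h$ among the profiles with $z_h\ne s_h$. If $s$ is admissible, then $V_h(z)<v_h$. Take $Q=[n]\setminus\{h\}$ and $\mathcal Z=\{s,z\}$.

The conditioning does not affect the payoffs of the players of $Q$. Each of them, independently, is best responding at both $s$ and $z$ with probability at least $1/4$. By (2.3) and (5.2), except with conditional probability $e^{-cn}$, the empty list is open and both targets are $Q$-regular.

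By Lemma 2, outside a further event of conditional probability $4^{-n}$, some order $\rho$ of $Q$ supports both $s$ and $z$. Then $B_\rho(s^h)=z$, so $\rho h$ supports $s$. Summing over $h$, this case contributes at most $n\theta(e^{-cn}+4^{-n})=o(2^{-n})$.

*Case 3: $|J_0|\ge2k$ and $\min_iv_i\ge\theta$.* Condition on $(v_i)$. Since $\prod_iv_i\ge e^{-3n}$, we have $|H|\le m:=\lceil3/\varepsilon\rceil$. Take $Q=[n]\setminus H$, so that $s$ is $Q$-regular.

For each $Q$-face $\Phi\ne\Phi_Q(s)$, let $h(\Phi)$ be the player of $H$ with the largest index whose strategy on $\Phi$ differs from her strategy in $s$. Consider the profiles $z\in\Phi$ that have an even number of ones and satisfy
$$
V_{h(\Phi)}(z)<v_{h(\Phi)}.\tag{5.3}
$$
Their number is binomial, with mean at least $2^{-m-1}e^{n^{3/4}}$. Except with probability $e^{-\omega(n)}$, each of these faces contains at least $N=\lceil e^{n^{2/3}}\rceil$ such profiles. Call the lexicographically first $N$ of them the *candidates* of the face. The candidates depend only on the payoffs of the players of $H$, on which we now condition as well.

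There are at most $N^{2^m}=e^{o(n)}$ target sets consisting of $s$ and one candidate from each other face. Apply Lemma 2 to each of them, conditionally on the payoffs at its targets. Except with probability $e^{o(n)}4^{-n}$, the following holds:

> $(*)$ Every such target set whose members are $Q$-regular, and for which the empty list is open, has a good order of $Q$.

It remains to find one target set of this kind. If $|J_0|\ge2k$ and $n$ is large, then $|J_0\cap Q|\ge k$. Let $J$ consist of the first $k$ players of $J_0\cap Q$. This set is determined by the payoffs on $\Phi_Q(s)$.

Call a candidate $z$ *suitable* if it is $Q$-regular and $V_j(z^j)<V_j(z)$ for all $j\in J$. All candidates have the same parity, so these conditions involve disjoint sets of payoffs for distinct candidates, all outside $\Phi_Q(s)$. Given $J$, the candidates are therefore suitable independently. By (5.2), each is suitable with probability at least $2^{-k}-e^{-cn}\ge2^{-k-1}$. Thus every face other than $\Phi_Q(s)$ has a suitable candidate, except with probability
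$$
2^m\exp(-N2^{-k-1})=e^{-\omega(n)}.
$$

For a target set made of $s$ and suitable candidates, the empty list is open. By $(*)$, some order $\rho$ of $Q$ supports $s$ and one candidate in each other face.

Append the players of $H$ to $\rho$ in increasing order, so that larger indices move earlier. If $h\in H$ is the first to deviate from $s$, play enters a face $\Phi$ with $h(\Phi)=h$ and ends at a candidate of that face. By (5.3), player $h$ prefers $s$. Hence the full order supports $s$, and this case also contributes $o(2^{-n})$. ∎

We now count the profiles that are not admissible. For every $F$, condition (A1) fails for player $i$ at $s$ with probability
$$
\mathsf E\big[(1-v_i)^{2^{n-1}}\big]\le\frac1{2^{n-1}+1},
$$
and (A2) fails with probability at most $2^{-n}$. Both bounds are equalities when $\alpha=0$. In particular,
$$
\mathsf P(s\notin\mathsf{Adm})\le(2n+1)2^{-n}.\tag{5.4}
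$$

*Proof of Corollary 1.* Let $L_i$ be the number of profiles at which (A1) fails for player $i$. For each $n$, the variables $L_1,\dots,L_n$ are i.i.d., with mean $2^n/(2^{n-1}+1)=2+O(2^{-n})$.

Rank the profiles by increasing $u_i$. Then $L_i$ is the length of the initial run of profiles in which $i$ uses the same strategy. For $1\le l\le2^{n-1}$,
$$
\mathsf P(L_i\ge l)=\prod_{b=1}^{l-1}\frac{2^{n-1}-b}{2^n-b}\le2^{1-l},
$$
and the product tends to $2^{1-l}$ for fixed $l$. So the third moments are bounded and the variances tend to $2$. By Lyapunov's central limit theorem, $(\sum_iL_i-2n)/\sqrt{2n}$ is asymptotically standard normal.

The expected number of profiles at which (A1) fails for two players is $O(n^22^{-n})$, and the expected number at which (A2) fails is $1$. Hence $|\Sigma_n\setminus\mathsf{Adm}|-\sum_iL_i$ is bounded in probability. Theorem 1 completes the proof. ∎

## 6. The social optimum and the worst order

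*Proof of Theorem 2(i).* Let $s^*$ be the lexicographically first maximizer of the ASU, and fix $s$. The events $\{s^*=s\}$ and $\{s\in\mathsf{Adm}\}$ are both increasing in the payoffs at $s$ and decreasing in all other payoffs. After changing the sign of the latter payoffs, Harris's inequality gives
$$
\mathsf P(s^*=s,\ s\notin\mathsf{Adm})\le\mathsf P(s^*=s)\,\mathsf P(s\notin\mathsf{Adm}).
$$
Summing over $s$ and using (5.4), we get $\mathsf P(s^*\notin\mathsf{Adm})\le(2n+1)2^{-n}$. By Theorem 1, $s^*$ is implementable w.h.p. ∎

Theorem 2(ii) and Theorem 3 are trivial if $F$ is a point mass, so assume that it is not, and that (2.2) holds. The function $I$ is convex and lower semicontinuous. It vanishes at $\mathsf E[X]$ and is continuous near that point. Hence
$$
x_{\mathsf{pes}}<\mathsf E[X]<x_{\mathsf{opt}},\qquad I(x)<\log2\quad\text{for }x\in(x_{\mathsf{pes}},x_{\mathsf{opt}}).\tag{6.1}
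$$
Outside $[x_{\mathsf{pes}},x_{\mathsf{opt}}]$ we have $I>\log2$. So, by Cramér's upper bound and a union bound, for every $\delta>0$, w.h.p.
$$
x_{\mathsf{pes}}-\delta<\mathsf{ASU}(s)<x_{\mathsf{opt}}+\delta\qquad\text{for all }s\in\Sigma_n.\tag{6.2}
$$

*Proof of Theorem 2(ii).* Fix $x\in(x_{\mathsf{pes}},x_{\mathsf{opt}})$ and $\delta>0$. The number of profiles with $|\mathsf{ASU}(s)-x|<\delta$ is binomial. Its mean grows exponentially, by (6.1) and Cramér's theorem, so it exceeds $n^2$ w.h.p.

By (5.4), Markov's inequality and Theorem 1, w.h.p. at most $n^2$ profiles are not implementable. Thus w.h.p. some implementable profile has ASU within $\delta$ of $x$. Taking $x$ close to $x_{\mathsf{pes}}$ and using (6.2) proves the claim. ∎

## 7. A fixed order: the case $\alpha=0$

In this section and the next, we relabel the players so that $\pi=(1,\dots,n)$. By (2.1), a profile $s$ is an SPE outcome if and only if, for every $i\in[n]$,
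$$
u_i(s)\ge\min\{u_i(w):w\in O_{(1,\dots,i-1)}(s^i)\}.\tag{7.1}
$$
The faces $\Phi_{[i-1]}(s^i)$ are disjoint and do not contain $s$. So these $n$ conditions are independent given the payoffs at $s$. Moreover, the set $O_{(1,\dots,i-1)}(s^i)$ does not depend on the payoffs of player $i$.

*Proof of Proposition 1.* Almost surely there are no ties, so every set $O_\rho(z)$ is a singleton. Given the payoffs at $s$, the $i$-th condition in (7.1) then has probability $F(u_i(s))$. Summing over $s$, for every Borel set $A\subseteq\mathbb R^n$ we get
$$
\mathsf P\big((u_i(s_\pi))_{i\in[n]}\in A\big)=\int_A\prod_{i=1}^n2F(x_i)\,\mathrm dF(x_i).
$$
Since $F$ is continuous, $2F\,\mathrm dF$ is the law of $\max(X,X')$, whose distribution function is $F^2$. The limit follows from the law of large numbers. ∎

## 8. A fixed order: the case $\alpha>0$

Let $N_l$ be the number of SPE outcomes of a subgame in which $l$ players are still to move. We first show that ties make this number grow exponentially.

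**Lemma 3.** *For every $l\ge0$, we have $\eta_l:=\mathsf E[1/N_l]\le(1-\alpha/6)^l$.*

*Proof.* We have $\eta_0=1$ and $\eta_1=1-\alpha/2$. Consider a subgame whose first mover is $j=l+1$. Let $A$ and $A'$ be the sets of SPE outcomes after her two moves. Their sizes $a$ and $a'$ are independent copies of $N_l$, and the two sets are independent of $U_j$.

Given the game, draw one profile uniformly from $A$ and one from $A'$, independently. Let $\nu$ be the law of the one with the larger value of $U_j$. By (2.1), $\nu$ is carried by the SPE outcomes of the subgame. The Cauchy–Schwarz inequality then gives
$$
1/N_{l+1}\le\sum_w\nu(w)^2.
$$

Given $A$ and $A'$, for each $w\in A$ the number $aa'\nu(w)$ counts the profiles of $A'$ ranked below $w$ by $U_j$. It is uniform on $\{0,\dots,a'\}$, so its second moment is $a'(2a'+1)/6$. The same holds with the two sets exchanged. Therefore
$$
\mathsf E\Big[\sum_w\nu(w)^2\,\Big|\,A,A'\Big]=\frac13\Big(\frac1a+\frac1{a'}+\frac1{aa'}\Big).
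$$
It follows that $\eta_{l+1}\le\eta_l(2+\eta_l)/3$. In particular the sequence is nonincreasing. For $l\ge1$, the factor $(2+\eta_l)/3$ is thus at most $(2+\eta_1)/3=1-\alpha/6$. ∎

*Proof of Theorem 3.* Fix $x\in(x_{\mathsf{pes}},x_{\mathsf{opt}})$ and $\delta>0$. By (6.2), it suffices to show that w.h.p. some SPE outcome has ASU within $\delta$ of $x$. For $\gamma\in(0,1)$, let
$$
W=\{s\in\Sigma_n:\ |\mathsf{ASU}(s)-x|<\delta\text{ and }U_i(s)\ge\gamma\text{ for all }i\}.
$$
Let $\phi_\gamma$ and $I_\gamma$ be the moment generating function and the rate function of $F^{-1}(U)$, where $U$ is uniform on $[\gamma,1)$. By Cramér's theorem,
$$
\liminf_{n\to\infty}\frac1n\log\mathsf E|W|\ge\log2+\log(1-\gamma)-I_\gamma(x).
$$

As $\gamma\to0$, the concave functions $t\mapsto xt-\log\phi_\gamma(t)$ converge pointwise, hence locally uniformly, to $xt-\log\phi(t)$. This limit tends to $-\infty$ as $|t|\to\infty$, because $I$ is finite on both sides of $x$. So the suprema converge, that is, $I_\gamma(x)\to I(x)$. By (6.1), we can fix $\gamma$ such that $\mathsf E|W|\to\infty$.

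Condition on the variables $U_i(s)$, and suppose that $s\in W$. Then $F(u_i(s))\ge\gamma$ for all $i$. The conditions (7.1) are conditionally independent, and the $i$-th one fails with probability at most
$$
\mathsf E\big[(1-\gamma)^{N_{i-1}}\big]\le\min\{1-\gamma,\ \eta_{i-1}/\gamma\}.\tag{8.1}
$$

Fix $L\in\mathbb N$. Let $W_L$ be the set of profiles in $W$ that satisfy (7.1) for all $i\le L$. By (8.1), $\mathsf E|W_L|\ge\gamma^L\,\mathsf E|W|\to\infty$. The variable $|W_L|$ is a sum of independent variables with values in $[0,2^L]$, one for each $[L]$-face. By (2.3), w.h.p. $|W_L|>\mathsf E|W_L|/2$.

Again by (8.1), the expected number of profiles in $W_L$ that violate (7.1) for some $i>L$ is at most $\mathsf E|W_L|\,\gamma^{-1}\sum_{l\ge L}\eta_l$. Markov's inequality and Lemma 3 give
$$
\limsup_{n\to\infty}\mathsf P\big(W\cap\mathsf{SPE}(\Gamma_n,\pi)=\varnothing\big)\le\frac2\gamma\sum_{l\ge L}\Big(1-\frac\alpha6\Big)^l.
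$$
Since $\alpha>0$, the right-hand side tends to $0$ as $L\to\infty$. ∎

## 9. Binary payoffs

Let $F$ be the Bernoulli distribution with parameter $p\in(0,1)$. In this case both obstructions to implementation disappear.

**Proposition 2.** *For Bernoulli payoffs with fixed $p\in(0,1)$, w.h.p. $\mathsf{Imp}(\Gamma_n)=\Sigma_n$.*

*Proof.* Condition (A1) holds at every profile if, for each player $i$ and each strategy $a$, some profile $z$ has $z_i=a$ and $u_i(z)=0$. This fails with probability at most $2n\,p^{2^{n-1}}$. The expected number of profiles that violate (A2) is $(2p(1-p))^n\le2^{-n}$. Now apply Theorem 1. ∎

We next compare a fixed order with simultaneous play. On $[0,1]$ the rate function is
$$
I(x)=x\log\frac xp+(1-x)\log\frac{1-x}{1-p}.
$$
By Theorem 3, the ASU of the worst and best SPE converge to the endpoints of
$$
[x_{\mathsf{pes}},x_{\mathsf{opt}}]=\{x\in[0,1]:I(x)\le\log2\}.
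$$
The corresponding limits for PNE, found in Section 7 of Quattropani and Scarsini (2020), can be rewritten as the endpoints of
$$
[x_{\mathsf{weq}},x_{\mathsf{beq}}]=\{x\in[0,1]:I(x)-(1-x)\log(1-p)\le\log2\}.
$$
The extra term is positive for $x<1$. It is the cost of requiring that each player who gets $0$ would also get $0$ by deviating. Under sequential play this cost vanishes on the exponential scale.

Comparing the two sets shows that $x_{\mathsf{opt}}>x_{\mathsf{beq}}$ exactly when $p<1/2$, and that $x_{\mathsf{pes}}<x_{\mathsf{weq}}$ exactly when $p>1-\sqrt2/2$. Between these two thresholds, sequential play both improves the best equilibrium and worsens the worst one.

For $p=1/2$, all games with payoffs in $\{0,1\}$ are equally likely, and $[x_{\mathsf{pes}},x_{\mathsf{opt}}]=[0,1]$. Proposition 2 and Theorem 3 then become a counting statement.

**Corollary 2.** *Fix $\delta>0$. Among the games with $n$ players, two strategies each, and payoffs in $\{0,1\}$, the fraction that have both of the following properties tends to $1$.*

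(i) *Every profile is an SPE outcome for some order of the players.*

(ii) *For the order $(1,\dots,n)$, some SPE outcome has ASU at least $1-\delta$, and some SPE outcome has ASU at most $\delta$.*

By contrast, Quattropani and Scarsini (2020) showed that in almost all of these games the worst PNE has ASU close to $0.2271$.

## References

Alon, N. and Spencer, J. H. (2016). *The Probabilistic Method*. Wiley, fourth edition.

Amiet, B., Collevecchio, A., Scarsini, M., and Zhong, Z. (2021). Pure Nash equilibria and best-response dynamics in random games. *Math. Oper. Res.*, 46(4):1552–1572.

Arieli, I. and Babichenko, Y. (2016). Random extensive form games. *J. Econom. Theory*, 166:517–535.

Correa, J., de Jong, J., de Keijzer, B., and Uetz, M. (2015). The curse of sequentiality in routing games. In *Web and Internet Economics*, volume 9470 of *Lecture Notes in Comput. Sci.*, pages 258–271.

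Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*. Springer, second edition.

Flesch, J., Predtetchinski, A., and Suomala, V. (2023). Random perfect information games. *Math. Oper. Res.*, 48(2):708–727.

Giessler, P., Mamageishvili, A., Mihalák, M., and Penna, P. (2016). Sequential solutions in machine scheduling games. arXiv:1611.04159.

Groenland, C. and Schäfer, G. (2018). The curse of ties in congestion games with limited lookahead. arXiv:1804.07107.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56:13–20.

Heinrich, T., Jang, Y., Mungo, L., Pangallo, M., Scott, A., Tarbush, B., and Wiese, S. (2021). Best-response dynamics, playing sequences, and convergence to equilibrium in random games. arXiv:2101.04222.

McKelvey, R. D. (1976). Intransitivities in multidimensional voting models and some implications for agenda control. *J. Econom. Theory*, 12(3):472–482.

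Paes Leme, R., Syrgkanis, V., and Tardos, É. (2012). The curse of simultaneity. In *Innovations in Theoretical Computer Science*, pages 60–67.

Quattropani, M. and Scarsini, M. (2020). Efficiency of equilibria in games with random payoffs. arXiv:2007.08518.

Rinott, Y. and Scarsini, M. (2000). On the number of pure strategy Nash equilibria in random games. *Games Econom. Behav.*, 33(2):274–293.

Vassilevska Williams, V. (2010). Fixing a tournament. In *Proceedings of the Twenty-Fourth AAAI Conference on Artificial Intelligence*, pages 895–900.
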